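\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{List-Decodable Node Matching with Feature Selection:\\ $d^{1/2+\varepsilon}$ Random Shared Features Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-selected fused Gromov--Wasserstein (fsFGW) matching aligns two objects while suppressing the features on which they disagree. However, its alternating algorithm can be stalled by the features it is meant to suppress. We give a polynomial-time algorithm for a model in which almost all features may be adversarial.

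The objects have $n$ nodes and $d$ features, with $d^{\varepsilon}\le n\le\exp(d^{\varepsilon/2})$ for a small fixed $\varepsilon$. An unknown set of $k$ features is random: its entries are independent across features and matched pairs, with unbiased signs whose correlation along a hidden matching is at least a positive constant. An adversary sees these features and chooses all the others. If $k\ge d^{1/2+\varepsilon}$, the algorithm returns $O(d/k)$ matchings, and with high probability one of them errs on at most any prescribed constant fraction of the nodes.

The list size is optimal up to a constant factor. For $k\le d^{1/2-\varepsilon}$ and fixed correlation below one, low-degree polynomials cannot detect the shared features even among independent noise. A correlated Gaussian structure term, hidden from the adversary and far too weak to determine the matching alone, selects an accurate member of the list. The exponent of the running time is a large constant.
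\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two datasets by matching their points. The Gromov--Wasserstein (GW) distance~\cite{memoli} matches them by internal structure, and the fused distance (FGW)~\cite{vayer} also uses node features. Lee, Yu, Li and Clark~\cite{lee} observed that in high dimension many features can mislead the matching. Their feature-selected FGW (fsFGW) alternates between computing a transport plan and suppressing the features that are expensive under it.

This procedure is circular. A good plan is needed to recognize the good features, and good features are needed to compute the plan. If $k$ of the $d$ features are shared and the rest are independent noise, then summing all features gives a true pair of nodes an advantage of order $k$ against fluctuations of order $\sqrt d$. But the features on which two objects differ need not be noise. They can depend on each other, cancel the shared features, or support false matchings. We ask how many such features an efficient algorithm can tolerate.

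We show that \textbf{$k\ge d^{1/2+\varepsilon}$ random shared features suffice, whatever the other features are}. In the model of Section~\ref{sec:model}, with $d^\varepsilon\le n\le\exp(d^{\varepsilon/2})$ nodes, a polynomial-time algorithm returns $O(d/k)$ matchings, one of which is nearly correct with high probability. The algorithm breaks the circle by estimating the cost of every feature under the true matching before it computes any plan. It has two stages:

\textbf{(1) A shortlist of node pairs}~(Section~\ref{sec:shortlist}). A symmetrized tensor power of the true matching lies close to an explicit subspace whose dimension the adversary cannot increase. This lets us discard all but $n^{2-\varepsilon/6}$ of the $n^2$ pairs while keeping most true pairs.

\textbf{(2) Score estimation}~(Section~\ref{sec:scores}). On the shortlist, a few guessed features estimate all $d$ true feature scores at once. Any plan with those scores is close to the true matching, and a linear program finds one.

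Thresholds for matching by correlated features are known~\cite{cullina,dai}, also jointly with a correlated graph~\cite{yarandi,huang}, when every feature follows the model. Adversaries have been allowed to delete columns~\cite{bakirtas} or to corrupt nodes~\cite{ameen,li}. Our problem is an instance of list-decodable mean estimation~\cite{csv}, in which each feature is a sample in $\R^{n\times n}$ with an $n$-sparse mean. The guarantees of~\cite{csv,dkkpp} ask for a number of uncorrupted samples that grows polynomially with the dimension or the sparsity, whereas here $n$ can be superpolynomial in $k$. To our knowledge, no polynomial-time algorithm was known to approach $k=\sqrt d$ against adversarial features.

The closest analogue is semirandom planted clique, where Buhai, Kothari and Steurer~\cite{bks} reached the exponent $1/2+\varepsilon$ and B{\l}asiok et al.~\cite{bbks} improved the bound using tensor products. We borrow from that literature the enumeration of small seeds and the pruning of a list by near-disjointness. Taking powers to shrink small inner products at a controlled cost in rank is also a known device~\cite{alon,valiant}.

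Section~\ref{sec:theory} states the recovery theorem and a low-degree lower bound. Section~\ref{sec:alg} assembles the algorithm, and Section~\ref{sec:graphs} applies it to attributed graphs.

\section{Background and Motivation: Feature-Selected FGW}

We recall fsFGW, state the model, and explain why a new algorithm and a list of answers are needed.

\subsection{The fsFGW Objective}

Two objects on $[n]$ carry uniform node weights, structure matrices $\mathbf C^X,\mathbf C^Y$, and features $x_i,y_j\in\R^d$. Let $U$ be the set of nonnegative $n\times n$ matrices whose rows and columns sum to $1/n$. For $\T\in U$, the \emph{feature scores} and the GW term, with exponent $q=2$, are
\[
s_r(\T)=\sum_{i,j}T_{ij}(x_{ir}-y_{jr})^2,\qquad
\mathrm{GW}(\T)=\sum_{i,i',j,j'}(C^X_{ii'}-C^Y_{jj'})^2\,T_{ij}T_{i'j'} .
\]
The penalized fsFGW problem of~\cite{lee} is
\begin{equation}\label{eq:fsfgw}
\min_{\T\in U,\ \mathbf w\in[0,1]^d}\ (1-\alpha)\sum_{r=1}^d(1-w_r)s_r(\T)+\alpha\,\mathrm{GW}(\T)+\lambda R(\mathbf w).
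\end{equation}
Given $\T$, the Lasso penalty $R=\|\mathbf w\|_1$ yields $w_r=\one[(1-\alpha)s_r(\T)>\lambda]$. The Ridge penalty $R=\frac12\|\mathbf w\|_2^2$ yields $w_r=\min\{1,(1-\alpha)s_r(\T)/\lambda\}$. The algorithm of~\cite{lee} starts at $\mathbf w=\mathbf 0$ and minimizes over $\T$ and $\mathbf w$ in turn.

We identify a permutation $\sigma$ with the plan of mass $1/n$ on each $(i,\sigma(i))$. We write $\dist(\sigma,\pi)$ for the fraction of nodes on which $\sigma$ and $\pi$ differ.

\subsection{The Semirandom Feature Model}\label{sec:model}

Fix constants $\varepsilon\in(0,1/10]$, $\rho\in(0,1]$ and $\eta\in(0,1/4]$. A permutation $\pi$ and a set $S\subseteq[d]$ of size $k$ are hidden.
\begin{itemize}
\item \textbf{Shared features.} The pairs $(x_{ir},y_{\pi(i)r})$, for $i\in[n]$ and $r\in S$, are independent. The two signs in each pair are unbiased and have correlation $\rho_r\ge\rho$. The numbers $\rho_r$ are unknown.
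\item \textbf{Adversarial features.} The other $d-k$ features of both objects are chosen arbitrarily, with knowledge of $\pi$, $S$ and the values of the shared features.
\end{itemize}
Centered Gaussian pairs with correlation at least a positive constant are an example of shared features. Unless stated otherwise, we assume
\begin{equation}\label{eq:regime}
k\ge d^{1/2+\varepsilon},\qquad d^{\varepsilon}\le n\le\exp(d^{\varepsilon/2}).
\end{equation}
Asymptotics are as $d\to\infty$, implied constants may depend on $\varepsilon,\rho,\eta$, and the lemmas hold for $d$ large enough.

Our algorithm reads only signs, so we take $x_{ir},y_{jr}\in\{\pm1\}$ from now on. Let $P=\{(i,\pi(i)):i\in[n]\}$ be the set of \emph{true pairs}, and put
\[
z_r(i,j)=x_{ir}y_{jr},\qquad b_r(\T)=\sum_{p\in[n]^2}T_p\,z_r(p).
\]
Since $s_r=2-2b_r$, estimating $b_r$ is the same as estimating the score of feature $r$.

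\subsection{Why Adversarial Features Require a New Algorithm and a List}

\begin{lemma}[Stalling]\label{lem:stall}
Let $d\ge2k$ be even, and fix $\alpha\in(0,1)$ and $\lambda$ with $2-2\rho<\lambda/(1-\alpha)<2$. Let the structure matrices be deterministic with entries in $[0,1]$, and suppose $\mathrm{GW}$ has a unique minimizer $\T_0$, which gives mass $o(1)$ to $P$. There is an adversary for which, with probability $1-o(1)$, exact alternating minimization with Lasso or Ridge stays at $\T_0$ and suppresses every feature, although $\pi$ has a value in~\eqref{eq:fsfgw} smaller by $\Omega(k)$.
\end{lemma}

\begin{lemma}[List size]\label{lem:list}
Let $\pi$ and $S$ be uniformly random and let all $\rho_r=\rho$. There is an adversary for which any algorithm returning $\ell$ permutations finds one within distance $\eta$ of $\pi$ with probability at most $\ell/\lfloor d/k\rfloor+o(1)$.
\end{lemma}

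The first adversary cancels each feature with a mirror image. The second plants false matchings that look exactly like the true one. Appendix~\ref{app:proofs} contains all proofs.

\section{Feature Selection by Score Estimation}\label{sec:method}

We describe a gadget built from guessed features and the two stages that use it. The constants are
\[
\kappa=\frac{\rho\eta}{5},\quad \delta=\frac{\rho\kappa}{28},\quad L=\Big\lceil\frac{3}{\varepsilon^2}\Big\rceil,\quad \zeta=\frac{\delta^L}{32\cdot4^L(L!)^2},\quad B=\Big\lceil\frac{32}{\rho^2}\log\frac{200}{\zeta}\Big\rceil ,
\]
and the parameters that depend on the input size are
\[
m=\Big\lceil\frac{10\log n}{\log d}\Big\rceil,\quad t=\Big\lceil\frac{(2-\varepsilon)L\log n}{\log d}\Big\rceil,\quad K=\lfloor n^{2-\varepsilon/6}\rfloor,\quad \tau=d^{-1/4-\varepsilon/5}.
\]
For $I,J\subseteq[n]$ define
\[
z_r(I,J)=\prod_{i\in I}x_{ir}\prod_{j\in J}y_{jr},\qquad u(I,J)=\frac1k\sum_{r\in S}z_r(I,J),\qquad \bar\rho_a=\frac1k\sum_{r\in S}\rho_r^a .
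\]
This section uses only the following property of the data, which holds with probability $1-o(1)$:
\begin{equation}\label{eq:moments}
\big|u(I,J)-\bar\rho_{|I|}\,\one[J=\pi(I)]\big|\le\tau\qquad\text{whenever }|I|,|J|\le L .
\end{equation}
In the three lemmas below all features, including the adversarial ones, are fixed. Expectations refer only to the choice of seeds.

\subsection{Probes}

A \emph{seed} is a sequence $A\in[d]^{2mB}$ of features, split into $2m$ blocks of length $B$. There are at most $(dn^{10})^{2B}$ seeds, so they can all be enumerated.

A pair $p$ \emph{passes} a block if the average of $z_r(p)$ over the block is at least $\rho/4$. Let $\beta$ be the probability that $B$ independent uniform signs have average at least $\rho/4$. Set $\chi_l(p)=(\one[p\text{ passes block }l]-\beta)/(1-\beta)$. The \emph{probe} of $A$ is the vector $h\in\R^{[n]^2}$ given by
\begin{equation}\label{eq:probe}
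h(p)=\sum_{G\subseteq[2m],\ |G|\ge m}\ \prod_{l\in G}\chi_l(p)\prod_{l\notin G}\big(1-\chi_l(p)\big).
\end{equation}

\begin{lemma}[Probes]\label{lem:probe}
Assume~\eqref{eq:moments}, and let $A$ be uniform in $S^{2mB}$. Write $h=f+\xi$, where $f$ is supported on $P$ and $\xi$ off $P$. Then
\[
\E\|f-\one_P\|^2\le\zeta n,\qquad \E\,\xi\xi^\top\preceq3\,\Id .
\]
\end{lemma}

A probe is thus a noisy copy of $\one_P$, and the bound on its noise holds in every direction, including those chosen by the adversary. Its inner product with $z_r$ estimates $nb_r(\pi)$, but the error bound is of order $n$, as large as the signal. The shortlist reduces this error by a power of $n$.

\subsection{A Shortlist of Node Pairs}\label{sec:shortlist}

Let $\Omega$ be the set of pairs $(I,J)$ of $L$-element subsets of $[n]$. Regard each $z_r$ as a function on $\Omega$, and let
\[
V=\operatorname{span}\{z_{r_1}z_{r_2}\cdots z_{r_t}:\ r_1,\dots,r_t\in[d]\}\subseteq\R^\Omega .
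\]
This space can be computed without knowing $S$, and its dimension is at most $d^t$. It contains $u^t$, which is close to a multiple of the indicator of $\{(I,\pi(I))\}$ once $k^t$ is somewhat larger than $n^L$. The space is small compared with $\R^\Omega$ when $d^t\ll n^{2L}$. These two demands are compatible when $k$ is polynomially larger than $\sqrt d$, which explains our threshold.

Call $\mathbf p=(p_1,\dots,p_L)\in([n]^2)^L$ a \emph{tuple}. For a function $g$ on tuples, let $(Mg)(I,J)$ be $1/L!$ times the sum of $g$ over the $(L!)^2$ tuples whose first coordinates enumerate $I$ and whose second coordinates enumerate $J$. Then $MM^\top=\Id$. If $\Pi_V$ is the orthogonal projection onto $V$, it follows that $\Pi=M^\top\Pi_VM$ is an orthogonal projection of rank at most $d^t$.

Given probes $h_1,\dots,h_L$, put $H_l=\Id+h_lh_l^\top$ and assign each tuple the weight
\begin{equation}\label{eq:weight}
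\omega(\mathbf p)=\big[\Pi\,(H_1\otimes\dots\otimes H_L)\,\Pi\big]_{\mathbf p,\mathbf p}\ \ge0 .
\end{equation}
For a prefix $\mathbf q$, let $\omega(\mathbf q)$ be the total weight of the tuples that extend it. If $\mathbf q$ has length between $0$ and $L-1$, its \emph{shortlist} $E(\mathbf q)$ consists of the $K$ pairs $p$ with the largest $\omega(\mathbf q,p)$, with ties broken in a fixed order.

\begin{lemma}[Shortlist]\label{lem:shortlist}
Assume~\eqref{eq:moments}. There are $L$ seeds and a prefix $\mathbf q$ such that $|P\setminus E(\mathbf q)|\le\delta n$.
\end{lemma}

\subsection{From Scores to a Plan}\label{sec:scores}

Given a shortlist $E$ and $4L+1$ further probes $h'_1,\dots,h'_{4L+1}$, define
\begin{equation}\label{eq:estimate}
\hat b_r=\operatorname*{median}_{1\le a\le4L+1}\ \frac1n\sum_{p\in E}z_r(p)\,h'_a(p),\qquad r=1,\dots,d .
\end{equation}
We fit a plan to these estimates by linear programming and round it by linear assignment:
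\begin{equation}\label{eq:lp}
\hat\T\in\operatorname*{arg\,min}_{\T\in U}\ \max_{r\in[d]}|b_r(\T)-\hat b_r|,\qquad
\hat\sigma\in\operatorname*{arg\,max}_{\sigma}\ \sum_i\hat T_{i\sigma(i)} .
\end{equation}

\begin{lemma}[Scores]\label{lem:scores}
Assume~\eqref{eq:moments}, $|E|\le K$ and $|P\setminus E|\le\delta n$. There are $4L+1$ seeds for which $|\hat b_r-b_r(\pi)|\le3\delta$ for every $r\in[d]$. For these seeds, $\dist(\hat\sigma,\pi)\le\kappa/2$.
\end{lemma}

\textbf{Summary.} Problem~\eqref{eq:lp} never decides which features are shared. It asks for the right score on all of them, and the shared ones then force the plan toward $\pi$.

\section{Theoretical Properties of Score Estimation}\label{sec:theory}

We begin with the main result, which concerns Algorithm~\ref{alg:main} of the next section.

\begin{theorem}[Recovery]\label{thm:main}
Fix $\varepsilon,\rho,\eta$, and consider the model of Section~\ref{sec:model} with $k\ge d^{1/2+\varepsilon}$ and $d^\varepsilon\le n\le\exp(d^{\varepsilon/2})$. Algorithm~\ref{alg:main} is deterministic, runs in time $(nd)^{C(\varepsilon,\rho,\eta)}$, and returns at most
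\[
\frac{200}{\rho^2\eta^2}\cdot\frac dk
\]
permutations. With probability $1-o(1)$ over the shared features, simultaneously for all choices of the other features, one of these permutations satisfies $\dist(\sigma,\pi)\le\eta$.
\end{theorem}

The proof combines Lemmas~\ref{lem:shortlist} and~\ref{lem:scores} with a pruning step. By Lemma~\ref{lem:list}, the order $d/k$ cannot be improved. The same permutation also recovers the suppression weights that fsFGW would assign if it knew $\pi$.

\begin{corollary}[Suppression weights]\label{cor:weights}
For sign features, the permutation $\sigma$ in Theorem~\ref{thm:main} satisfies $|s_r(\sigma)-s_r(\pi)|\le4\eta$ for all $r\in[d]$. For $\alpha<1$, its Lasso weights equal those of $\pi$ on every feature with $|s_r(\pi)-\lambda/(1-\alpha)|>4\eta$. Its Ridge weights differ from those of $\pi$ by at most $4\eta(1-\alpha)/\lambda$.
\end{corollary}

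This holds because each misplaced node changes a score by at most $4/n$. Finally, we give evidence that the exponent $1/2$ is needed even without an adversary.

\begin{theorem}[Low-degree bound]\label{thm:lowdeg}
Fix $\rho<1$, let $k\le d^{1/2-\varepsilon}$, and let $n$ be arbitrary. Under $\mathbb P$, let $\pi$ and $S$ be uniform, let all $\rho_r=\rho$, and let the other features be independent uniform signs. Under $\mathbb Q$, let all entries be independent uniform signs. Every polynomial $F$ of degree at most $\varepsilon\log d\,\log\log d$ satisfies
\[
|\E_{\mathbb P}F-\E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.
\]
\end{theorem}

For $n$ polynomial in $d$, this degree is superlogarithmic in the input size. Such a bound is standard evidence against polynomial-time algorithms~\cite{kwb}, but it is not a proof of hardness. The argument counts orbits, and is related to the partition counts used for correlated databases in~\cite{eh}.

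\section{Enumeration and Pruning Algorithm}\label{sec:alg}

\textbf{Enumeration.} Lemmas~\ref{lem:shortlist} and~\ref{lem:scores} assert that suitable seeds and a suitable prefix exist. The algorithm tries all of them, which produces polynomially many candidates.

\textbf{Pruning.} A candidate is kept if it agrees well on many features that no earlier choice has claimed. A false matching can claim only $O(\log n)$ shared features of the relevant correlation level. Since $k^2\gg d\log n$, the false matchings cannot use them up.

\begin{algorithm}[ht]
\caption{List decoding by score estimation}\label{alg:main}
\begin{algorithmic}[1]
\Require Signs of the features, and $k,\varepsilon,\rho,\eta$.
\State Compute $\Pi$. Set $\mathcal C\gets\emptyset$ and $\mathcal L\gets\emptyset$.
\For{every choice of $L$ seeds, a prefix $\mathbf q$, and $4L+1$ further seeds}
\State Compute $E(\mathbf q)$ from~\eqref{eq:weight}, $\hat b$ from~\eqref{eq:estimate}, and $\hat\sigma$ from~\eqref{eq:lp}. Add $\hat\sigma$ to $\mathcal C$.
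\EndFor
\For{each level $c\in\{\rho,\rho+\kappa,\rho+2\kappa,\dots\}$ with $c\le1$}
\State Unmark all features.
\While{some $\sigma\in\mathcal C$ has $b_r(\sigma)\ge c-2\kappa$ for at least $\kappa k/4$ unmarked features $r$}
\State Add the first such $\sigma$ to $\mathcal L$ and mark those features.
\EndWhile
\EndFor
\State \Return $\mathcal L$
\end{algorithmic}
\end{algorithm}

\section{Application to Attributed Graph Matching}\label{sec:graphs}

The features alone cannot single out $\pi$, but the structure term of FGW can choose among the candidates. Let $\mathbf C^X,\mathbf C^Y$ be symmetric with zero diagonal. Suppose the pairs $(C^X_{ii'},C^Y_{\pi(i)\pi(i')})$, $i<i'$, are independent, and each is jointly Gaussian with standard marginals and correlation $\gamma>0$.

\begin{corollary}[Selection by structure]\label{cor:graph}
Under the assumptions of Theorem~\ref{thm:main}, run Algorithm~\ref{alg:main} with accuracy $\eta/4$, and let $\sigma$ minimize $\mathrm{GW}$ over its output. Then $\dist(\sigma,\pi)\le\eta$ with probability $1-o(1)$ in either of two cases:
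\begin{itemize}
\item the structure is independent of all features given $\pi$, and $\gamma^2n^2/\log d\to\infty$;
\item the adversary also sees the structure, and $\gamma^2n/\log n\to\infty$.
\end{itemize}
\end{corollary}

For uniform $\pi$, the structure alone cannot recover a constant fraction of $\pi$ when $\gamma^2=o(\log n/n)$, even with unlimited computation~\cite{wxy}. The first case therefore includes instances where neither source of information determines the matching, but the two together recover most of it in polynomial time.

\section{Discussion and Conclusions}

Feature selection and transport can be solved together efficiently under much heavier corruption than alternating minimization tolerates. In the semirandom model with~\eqref{eq:regime}, a short list contains a nearly correct matching even when the fraction of shared features is $d^{-1/2+\varepsilon}$.

\textbf{Limitations} The exponent of the running time is $O(\varepsilon^{-4}\rho^{-2}\log(1/(\varepsilon\rho\eta)))$, with an absolute implied constant, so the algorithm is not practical as written. It recovers all but a fixed fraction of the nodes and does not minimize~\eqref{eq:fsfgw} on worst-case inputs. We assume objects of equal size, uniform node weights, and independent shared features with unbiased signs. The lower bound covers low-degree polynomials only.

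\textbf{Broader Impacts} In this model, adding crafted decoy columns to two anonymized tables does not stop an efficient attacker from narrowing the linkage to a short list, as long as~\eqref{eq:regime} holds. The same fact supports record linkage when most attributes cannot be trusted.

It remains open to obtain a small exponent, and to reach $k=\sqrt d\,\operatorname{polylog}(nd)$ in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 2009.
\bibitem{ameen} T. Ameen and B. Hajek. Robust graph matching when nodes are corrupt. \emph{ICML}, 2024.
\bibitem{bakirtas} S. Bakirtas and E. Erkip. Database matching under adversarial column deletions. \emph{ITW}, 2023.
\bibitem{bbks} J. B{\l}asiok, R.-D. Buhai, P. K. Kothari and D. Steurer. Semirandom planted clique and the restricted isometry property. \emph{FOCS}, 2024.
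\bibitem{bks} R.-D. Buhai, P. K. Kothari and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. \emph{STOC}, 2023.
\bibitem{csv} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{cullina} D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. \emph{ISIT}, 2018.
\bibitem{dai} O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. \emph{AISTATS}, 2019.
\bibitem{dkkpp} I. Diakonikolas, D. M. Kane, S. Karmalkar, A. Pensia and T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. \emph{NeurIPS}, 2022.
\bibitem{eh} D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. \emph{ICML}, 2023.
\bibitem{huang} D. Huang, C. Tian and P. Yang. Attributed network alignment: statistical limits and efficient algorithm. arXiv:2604.04365, 2026.
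\bibitem{kwb} D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{lee} H. Lee, Y. Yu, M. Li and R. A. Clark. Fused Gromov--Wasserstein distance with feature selection. arXiv:2605.12161, 2026.
\bibitem{li} Z. Li. Robust random graph matching in Gaussian models via vector approximate message passing. \emph{COLT}, 2025.
\bibitem{memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 2011.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
\bibitem{valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 2015.
\bibitem{vayer} T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty. Fused Gromov--Wasserstein distance for structured objects. \emph{Algorithms}, 2020.
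\bibitem{wxy} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem{yarandi} M. H. Ahmad Yarandi and L. Ganassali. Sharp statistical thresholds for attributed Gaussian graph matching. arXiv:2603.23305, 2026.
\end{thebibliography}

\appendix
\section{Additional Details for Theoretical Properties}\label{app:proofs}

We write $\T(P)=\sum_{p\in P}T_p$, and $u(p)=u(\{i\},\{j\})$ for $p=(i,j)$.

\subsection{Concentration of the Shared Features}

\begin{lemma}[Regularity]\label{lem:reg}
With probability $1-o(1)$, condition~\eqref{eq:moments} holds, and so do the following.
\begin{itemize}
\item[(a)] $b_r(\pi)\ge\rho_r-\kappa$ for all $r\in S$.
\item[(b)] For every permutation $\sigma$, fewer than $N_0=\lceil32\kappa^{-2}\log n\rceil$ features $r\in S$ satisfy $b_r(\sigma)>\rho_r(1-\dist(\sigma,\pi))+\kappa$.
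\end{itemize}
\end{lemma}

\begin{proof}
The signs $z_r(I,J)$, $r\in S$, are independent with means $\rho_r^{|I|}\one[J=\pi(I)]$. By Hoeffding's inequality, \eqref{eq:moments} fails with probability at most $2(n+1)^{2L}e^{-k\tau^2/2}$. This is $o(1)$, because $k\tau^2\ge d^{3\varepsilon/5}$ and $\log n\le d^{\varepsilon/2}$.

For a fixed plan $\T$ and $r\in S$, the variable $b_r(\T)$ has mean $\rho_r\T(P)$. Changing one of the $n$ independent pairs of signs changes it by at most $4/n$. McDiarmid's inequality gives
\begin{equation}\label{eq:mcd}
\Pr\big(|b_r(\T)-\rho_r\T(P)|\ge v\big)\le2e^{-v^2n/8}.
\end{equation}
Since $n\ge d^\varepsilon$, a union bound proves (a). By independence across features, a fixed $\sigma$ violates (b) with probability at most $(2ke^{-\kappa^2n/8})^{N_0}\le e^{-\kappa^2nN_0/16}\le n^{-2n}$. There are only $n!$ permutations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}: Probes}

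Let $\beta_0=e^{-B\rho^2/32}\le\zeta/200$. Hoeffding's inequality gives $\beta\le\beta_0$. Each $\chi_l(p)$ equals $1$ or $-\beta/(1-\beta)$, so $|\chi_l|\le1$ and $|\chi_l|+|1-\chi_l|\le2$. Different blocks are independent.

\textit{Step 1: True pairs.}
Let $p\in P$. The signs in a block are independent with mean $u(p)\ge\rho/2$, so $p$ fails a block with probability at most $\beta_0$.

The sum in~\eqref{eq:probe} taken over all $G$ equals $1$. Hence $1-h(p)$ is the sum over $|G|<m$, and $|1-h(p)|\le4^m$. If $p$ passes at least $m$ blocks, every term of this sum has a factor $1-\chi_l(p)=0$. Otherwise $p$ fails at least $m$ blocks, which has probability at most $(4\beta_0)^m$. Thus $\E(1-h(p))^2\le(64\beta_0)^m\le\zeta$. Summing over $P$ gives the first claim.

\textit{Step 2: Diagonal entries off $P$.}
Let $p\notin P$. Then $|u(p)|\le\tau$, so $p$ passes a block with probability at most $\beta+B\tau$. Therefore $\E\chi_l(p)^2\le\beta+B\tau+4\beta^2\le3\beta_0$. Each of the at most $4^m$ terms in~\eqref{eq:probe} has $L^2$ norm at most $(3\beta_0)^{m/2}2^m$. Hence
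\[
\E h(p)^2\le(192\beta_0)^m\le1 .
\]

\textit{Step 3: Off-diagonal entries.}
Let $p=(i,j)$ and $p'=(i',j')$ be distinct and not in $P$. Then
\[
z_r(p)z_r(p')=z_r(\{i\}\triangle\{i'\},\{j\}\triangle\{j'\}).
\]
The second set is the image of the first under $\pi$ only if $p'=\bar p:=(\pi^{-1}(j),\pi(i))$. For this one partner, Step 2 and Cauchy--Schwarz give $|\E h(p)h(\bar p)|\le1$.

Suppose $p'\ne\bar p$. For $r$ uniform in $S$, the three means of $z_r(p)$, $z_r(p')$ and their product are at most $\tau$ in absolute value. So the joint law of the $2B$ signs of $p$ and $p'$ in a block is within total variation $3B\tau/2$ of the uniform law. Under the uniform law, $\chi_l(p)$ has mean zero and is independent of $\chi_l(p')$. It follows that
\[
|\E\,\chi_l(p)\chi_l(p')|\le6B\tau,\qquad|\E\,\chi_l(p)(1-\chi_l(p'))|\le6B\tau .
\]
Expand $\E h(p)h(p')$ into at most $16^m$ terms indexed by $(G,G')$. Each term factors over the blocks. The factors with $l\in G$, of which there are at least $m$, are at most $6B\tau\le1$ in absolute value. The others, at most $m$ in number, are at most $4$. Therefore
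\[
|\E h(p)h(p')|\le(384B\tau)^m\le d^{-m/5}\le n^{-2}.
\]

Every row of the symmetric matrix $\E\xi\xi^\top$ thus has absolute sum at most $3$, which proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:shortlist}: Shortlist}

Choose $L$ independent uniform seeds in $S^{2mB}$, and write their probes as $h_l=f_l+\xi_l$. Lemma~\ref{lem:probe} gives $\E\|f_l\|^2\le4n$. The projection $\Pi$ does not depend on the seeds.

\textit{Step 1: The subspace nearly contains the true matching.}
Let $P_L=\{(I,\pi(I)):|I|=L\}\subseteq\Omega$ and $\phi=(u/\bar\rho_L)^t\in V$. Note that $\bar\rho_L\ge\rho^L$ and $t\tau=o(1)$. By~\eqref{eq:moments}, $\phi=1+o(1)$ uniformly on $P_L$. Off $P_L$,
\[
\phi^2\le(\tau/\rho^L)^{2t}\le d^{-(1/2+\varepsilon/3)t}\le n^{-(1/2+\varepsilon/3)(2-\varepsilon)L}\le n^{-(1+2\varepsilon/15)L}.
\]
As $|\Omega|\le n^{2L}$, we obtain $\|\phi-\one_{P_L}\|^2=o(n^L)$. The projection $\Pi_V\one_{P_L}$ is at least as close to $\one_{P_L}$ as $\phi$ is. Since $M\one_P^{\otimes L}=\one_{P_L}$ and $M^\top$ is an isometry,
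\begin{equation}\label{eq:near}
\|\Pi\,\one_P^{\otimes L}-M^\top\one_{P_L}\|^2=o(n^L).
\end{equation}
The vector $M^\top\one_{P_L}$ equals $1/L!$ on each tuple of $L$ distinct true pairs. Also, $d\le n^{1/\varepsilon}$ and $1/\varepsilon\le\varepsilon L/3$ give
\begin{equation}\label{eq:rank}
\operatorname{rank}\Pi\le d^t\le d\,n^{(2-\varepsilon)L}\le n^{(2-2\varepsilon/3)L}.
\end{equation}

\textit{Step 2: The total weight is small.}
From $hh^\top\preceq2ff^\top+2\xi\xi^\top$ and Lemma~\ref{lem:probe}, we get $\E H_l\preceq8(\Id+\Phi)$, where $\Phi=\frac14\E ff^\top$ has trace at most $n$. Tensor products preserve the order of positive semidefinite matrices. By independence,
\[
\E\,\omega(\emptyset)=\tr\big(\Pi\,(\E H_1\otimes\dots\otimes\E H_L)\big)\le8^L\sum_{G\subseteq[L]}\tr(\Pi\,\Phi_G),
\]
where $\Phi_G$ has the factor $\Phi$ in the positions of $G$ and $\Id$ elsewhere. Each term has two upper bounds:
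\[
\tr(\Pi\Phi_G)\le\|\Phi_G\|_{\mathrm{op}}\operatorname{rank}\Pi\le n^{|G|}d^t,\qquad
\tr(\Pi\Phi_G)\le\tr\Phi_G\le n^{2L-|G|}.
\]
It is therefore at most their geometric mean $n^Ld^{t/2}$. By~\eqref{eq:rank},
\begin{equation}\label{eq:total}
\E\,\omega(\emptyset)\le16^L\,n^{(2-\varepsilon/3)L}.
\end{equation}

\textit{Step 3: Noise rarely cancels the signal.}
Fix a tuple $\mathbf p$, and let $\psi$ be the column of $\Pi$ indexed by $\mathbf p$. For $0\le l\le L$ set
\[
\omega_l=\psi^\top\big(H_1\otimes\dots\otimes H_l\otimes f_{l+1}f_{l+1}^\top\otimes\dots\otimes f_Lf_L^\top\big)\psi .
\]
Then $\omega_L=\omega(\mathbf p)$ and $\omega_0=W(\mathbf p)^2$, where $W=\Pi(f_1\otimes\dots\otimes f_L)$.

Fix $l\ge1$ and condition on all seeds except the $l$th. The expressions for $\omega_{l-1}$ and $\omega_l$ differ only in the $l$th tensor factor. They are linear in that factor and nonnegative whenever it is positive semidefinite. So there is a matrix $Q\succeq0$, determined by the other seeds, with
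\[
\omega_{l-1}=f_l^\top Qf_l,\qquad\omega_l=\tr Q+h_l^\top Qh_l .
\]
By Lemma~\ref{lem:probe} and Markov's inequality, $\xi_l^\top Q\xi_l\le(\log n)\tr Q$ with probability at least $1-3/\log n$. On this event,
\[
\omega_{l-1}\le2h_l^\top Qh_l+2\xi_l^\top Q\xi_l\le2(\log n)\,\omega_l .
\]
A union bound over $l$ gives
\begin{equation}\label{eq:nocancel}
\Pr\big(\omega(\mathbf p)\ge W(\mathbf p)^2/(2\log n)^L\big)\ge1-3L/\log n .
\end{equation}

\textit{Step 4: Most true tuples are heavy.}
Telescoping one factor at a time, and using independence and the triangle inequality in $L^2$,
\[
\big(\E\|f_1\otimes\dots\otimes f_L-\one_P^{\otimes L}\|^2\big)^{1/2}\le\sum_{l=1}^L2^{l-1}\sqrt\zeta\,n^{L/2}\le2^L\sqrt\zeta\,n^{L/2}.
\]
With~\eqref{eq:near}, this yields $\E\|W-M^\top\one_{P_L}\|^2\le(2\cdot4^L\zeta+o(1))n^L$. Hence the expected number of tuples of distinct true pairs with $|W(\mathbf p)|<1/(2\,L!)$ is at most
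\[
\big(8\cdot4^L(L!)^2\zeta+o(1)\big)n^L=\big(\delta^L/4+o(1)\big)n^L .
\]
Call $\mathbf p\in P^L$ \emph{light} if $\omega(\mathbf p)<\theta:=(2\,L!)^{-2}(2\log n)^{-L}$. Only $o(n^L)$ tuples in $P^L$ have a repeated entry. By~\eqref{eq:nocancel}, the expected number of light tuples is also at most $(\delta^L/4+o(1))n^L$.

Apply Markov's inequality to this count and to~\eqref{eq:total}. With probability at least $1/2-o(1)$, there are fewer than $(\delta n)^L$ light tuples and
\[
\omega(\emptyset)\le4\cdot16^Ln^{(2-\varepsilon/3)L}<\theta K^L .
\]
Fix seeds with both properties.

\textit{Step 5: Extract one shortlist.}
If $p\notin E(\mathbf q)$, then $\omega(\mathbf q,p)\le\omega(\mathbf q)/K$. Suppose that every shortlist misses more than $\delta n$ true pairs. Choose $p_1,\dots,p_L$ successively, with $p_l\in P\setminus E(p_1,\dots,p_{l-1})$. This produces more than $(\delta n)^L$ tuples in $P^L$, each of weight at most $\omega(\emptyset)/K^L<\theta$. All of them are light, contradicting Step 4.\qed

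\subsection{Proof of Lemma~\ref{lem:scores}: Scores}

\textit{Step 1: Estimate every score.}
For a probe $h=f+\xi$ and any $r\in[d]$, Cauchy--Schwarz gives
\[
\Big|\frac1n\sum_{p\in E}z_r(p)h(p)-b_r(\pi)\Big|\le\delta+\frac{\|f-\one_P\|}{\sqrt n}+\frac{|\langle z_r\one_E,\xi\rangle|}{n}.
\]
For a uniform seed in $S^{2mB}$, Lemma~\ref{lem:probe} shows that the second term exceeds $\delta$ with probability at most $\zeta/\delta^2\le1/2$. The third exceeds $\delta$ with probability at most $3K/(\delta n)^2\le3\delta^{-2}n^{-\varepsilon/6}$.

Draw $4L+1$ independent seeds, each conditioned on its second term being at most $\delta$. This condition does not depend on $r$, and it at most doubles probabilities. If $|\hat b_r-b_r(\pi)|>3\delta$, then at least $2L+1$ seeds have third term above $\delta$. This has probability at most
\[
2^{4L+1}\big(6\delta^{-2}n^{-\varepsilon/6}\big)^{2L+1}=O\big(n^{-1/\varepsilon-\varepsilon/6}\big)=o(1/d).
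\]
By a union bound, some choice of seeds works for all $d$ features.

\textit{Step 2: Recover the plan.}
The plan $\pi$ has value at most $3\delta$ in the linear program of~\eqref{eq:lp}. Hence $|b_r(\hat\T)-b_r(\pi)|\le6\delta$ for all $r$. For any plan $\T$, condition~\eqref{eq:moments} implies
\[
\Big|\frac1k\sum_{r\in S}b_r(\T)-\bar\rho_1\T(P)\Big|\le\tau .
\]
Applying this to $\hat\T$ and to $\pi$ gives $\rho(1-\hat\T(P))\le6\delta+2\tau\le7\delta$.

\textit{Step 3: Round.}
The sum $\hat T_{i\hat\sigma(i)}+\hat T_{i\pi(i)}$ is at most $2/n$, and at most $1/n$ when $\hat\sigma(i)\ne\pi(i)$. Summing over $i$ and using the optimality of $\hat\sigma$ gives $2\hat\T(P)\le2-\dist(\hat\sigma,\pi)$. Thus $\dist(\hat\sigma,\pi)\le14\delta/\rho=\kappa/2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Recovery}

\textbf{Running time.} The algorithm enumerates at most $(dn^{10})^{2B(5L+1)}$ choices of seeds and $Ln^{2L}$ prefixes. Formula~\eqref{eq:probe} has at most $4^m$ terms, which is polynomial in $n$. The space $V$ has at most $dn^{2L}$ generators, and $\Pi$ has order $n^{2L}$. All steps are rational linear algebra, sorting, linear programming or assignment, on inputs of polynomial bit length. The time is $(nd)^{O(LB)}$.

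\textbf{List size.} There are at most $2/\kappa$ levels. Each selection marks at least $\kappa k/4$ new features, so a level contributes at most $4d/(\kappa k)$ permutations. The total is at most $8d/(\kappa^2k)=200d/(\rho^2\eta^2k)$.

\textbf{Correctness.} Work on the event of Lemma~\ref{lem:reg}, which involves only the shared features, and fix any values of the others. By Lemmas~\ref{lem:shortlist} and~\ref{lem:scores}, $\mathcal C$ contains some $\sigma^\star$ with $\dist(\sigma^\star,\pi)\le\kappa/2$.

For some level $c$, the set $S_c=\{r\in S:c\le\rho_r<c+\kappa\}$ has at least $\kappa k/2$ elements. By Lemma~\ref{lem:reg}(a), every $r\in S_c$ satisfies $b_r(\sigma^\star)\ge b_r(\pi)-\kappa\ge c-2\kappa$.

Suppose every $\sigma$ selected at this level has $\dist(\sigma,\pi)>\eta$. By Lemma~\ref{lem:reg}(b), for each such $\sigma$, all but $N_0$ features $r\in S_c$ satisfy
\[
b_r(\sigma)\le\rho_r-\rho\eta+\kappa<c-3\kappa .
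\]
So at most $4dN_0/(\kappa k)$ features of $S_c$ are ever marked at this level. This is $o(k)$ by~\eqref{eq:regime}. When the loop ends, $\sigma^\star$ therefore still has at least $\kappa k/4$ qualifying unmarked features, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}: Low-Degree Bound}

Let $D=\varepsilon\log d\,\log\log d$. By Cauchy--Schwarz, it suffices to show that the squared $\mathbb P$-means of the nonconstant multilinear monomials of degree at most $D$ sum to $o(1)$.

A monomial is indexed by two binary $n\times d$ matrices $A,A'$, one for each object. Its mean vanishes unless $A'$ lies in the orbit $\mathcal O(A)$ of $A$ under row permutations. In that case the mean is
\[
\rho^{|A|}\Pr(\text{all nonzero columns of }A\text{ lie in }S)\big/|\mathcal O(A)|,
\]
where $|A|$ counts the ones. Let $S'$ be an independent copy of $S$, and let $j=|S\cap S'|$. The sum of squares is then the expectation of $N_j$, the sum of $\rho^{2|A|}$ over orbits of $n\times j$ matrices with $0<|A|\le D/2$. Here $N_0=0$ (this is unrelated to the constant in Lemma~\ref{lem:reg}), and the overlap equals $j$ with probability at most $\binom kj(k/d)^j\le d^{-2\varepsilon j}$.

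An orbit is a multiset of nonempty subsets of $[j]$. For $0<x<1$, the sum of $x^{|A|}$ over all orbits is at most
\[
\Gamma_j(x)=\prod_{\emptyset\ne G\subseteq[j]}\frac1{1-x^{|G|}}\le\exp\Big(\frac{(1+x)^j}{1-x}\Big).
\]
Put $j_0=\frac12\log\log d$. For $j\le j_0$ we have $N_j\le\Gamma_j(\rho^2)\le e^{O(\sqrt{\log d})}$. For $j>j_0$, take $x=j_0/(2j)$ and use $2v\le e^v$ to get
\[
N_j\le x^{-D/2}\Gamma_j(x)\le e^{Dj/(2j_0)}\exp(2e^{j_0/2})\le d^{\varepsilon j}e^{O(\sqrt{\log d})}.
\]
The sum of squares is therefore at most $e^{O(\sqrt{\log d})}\sum_{j\ge1}d^{-\varepsilon j}=o(1)$.\qed

\subsection{Proof of Corollary~\ref{cor:graph}: Selection by Structure}

Minimizing $\mathrm{GW}(\sigma)$ over permutations is the same as maximizing $Z(\sigma)=\sum_{i<i'}C^X_{ii'}C^Y_{\sigma(i)\sigma(i')}$. An edge contributes $\gamma$ to the mean exactly when $\sigma$ and $\pi$ map it to the same edge. So for fixed $\sigma$,
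\[
\E Z(\sigma)=\gamma\big(\tfrac12(1-\dist(\sigma,\pi))^2n^2+O(n)\big).
\]
The mean at distance at most $\eta/4$ exceeds the mean at distance more than $\eta$ by at least $\gamma(\eta n^2/4-O(n))$.

The variable $Z(\sigma)$ is a quadratic form in independent standard Gaussians, with operator norm at most $1$ and Frobenius norm at most $n$. The Hanson--Wright inequality~\cite{rv} then gives $\Pr(|Z-\E Z|\ge v)\le2\exp(-c\min\{v^2/n^2,v\})$ for an absolute $c>0$. At $v=\gamma\eta n^2/10$, this is $2e^{-\Omega(\gamma^2n^2)}$.

In the first case, condition on $\pi$ and the features, and take a union bound over the $O(d)$ members of the list. In the second case, take a union bound over all $n!$ permutations. In both, the accurate member supplied by Theorem~\ref{thm:main} beats every member at distance more than $\eta$.\qed

\subsection{Proofs of Lemmas~\ref{lem:stall} and~\ref{lem:list}: Two Adversaries}

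\textbf{Stalling.} The adversary adds independent uniform features until there are $d/2$. For each of these $d/2$ features $(x_{\cdot r},y_{\cdot r})$, it then adds the mirror image $(x_{\cdot r},-y_{\cdot r})$. A feature and its mirror have total score $4$ under every plan, so the first transport update returns $\T_0$.

By~\eqref{eq:mcd}, which applies to the uniform features with $\rho_r=0$, all scores under $\T_0$ are $2+o(1)$ with high probability. Both weight updates give $\mathbf w=\one$, and the next transport update returns $\T_0$ again.

After minimizing over $w_r$, the contribution of a feature to~\eqref{eq:fsfgw} is strictly increasing in its score up to $\lambda/(1-\alpha)$ and constant afterwards. Under $\T_0$, every feature contributes this maximum. Under $\pi$, each shared feature has score at most $2-2\rho+o(1)$ and saves a positive constant. The GW term lies in $[0,1]$, so $\pi$ is better by $\Omega(k)$.\qed

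\textbf{List size.} Let $N=\lfloor d/k\rfloor$. The adversary picks $N-1$ further disjoint $k$-sets of features uniformly at random. It fills each with shared features of the same law as those in $S$, for a new independent uniform permutation, and sets any remaining entries to $1$. Given the data, the $N$ permutations are exchangeable.

Two independent uniform permutations agree on at least $n/2$ nodes with probability at most $1/\lceil n/2\rceil!$. Thus, with probability $1-o(1)$, all $N$ permutations are at mutual distance more than $1/2\ge2\eta$. Each member of the list is then within $\eta$ of at most one of them. By exchangeability, $\pi$ is covered with probability at most $\ell/N+o(1)$.\qed

\end{document}
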